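\documentclass[11pt,journal,onecolumn,letterpaper]{IEEEtran}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\chom}{C_{\rm hom}}
\newcommand{\chet}{C_{\rm het}}
\newcommand{\cint}{C_{\rm int}}
\newcommand{\Sfix}{S_{\rm fix}}
\newcommand{\Sseq}{S_{\rm seq}}

\title{Sampling Is First-Order Optimal for Distributed Sparse Aggregation, with or without Interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In sparse histogram aggregation, each of $n$ users holds at most $k$ of $d$ items, and a server must approximate the item counts. Ye and Fan showed that reporting part of each support is first-order optimal in a very large universe, where hard inputs have disjoint supports. What is the best protocol when supports overlap, and when users may interact?

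We answer this question at every load $\lambda=\lim nk/d\in(0,\infty)$, for the histogram and for every Lipschitz function of the counts. With worst-case inputs and failure probability $\delta$, the optimal expected communication is $(1-\delta)(S+o(1))\,d\log n$, where $S$ is the value of a sampling problem about a single unknown integer. One-round protocols correspond exactly to fixed-rate sampling, and arbitrary blackboard protocols to sequential sampling. The lower bound rests on a direct-sum argument that works for an arbitrary law of the counts. As a consequence, the covering scheme of Ye and Fan is first-order optimal under $\ell_1$ distortion if and only if $\lambda\le 52/75$. We also obtain closed forms for approximate set union, where the gain from interaction is unbounded in $\lambda$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A server that wants to know how many users hold each item can ask every user for a random part of its list. It could also ask for hashes, syndromes or noisy descriptions, and it could let users react to one another. We show that, for many users with sparse data, the leading term of the communication cost is determined by sampling alone.

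User $i\in\{1,\dots,n\}$ holds $x_i\in\{0,1\}^d$ with $\|x_i\|_0\le k$. The count of item $a$ is $N_a=\sum_ix_i(a)$. Fix a metric space $(\mathcal Z,\dist)$ and a function $f:\{0,1,2,\dots\}\to\mathcal Z$ with $\dist(f(j),f(j+1))\le1$ for all $j$. The server outputs $z\in\mathcal Z^d$, and its loss on a coordinate is
\[
 \rho(N,z)=\dist(f(N),z).
\]

\begin{definition}
A protocol is \emph{$(D,\delta)$-accurate} if, on every admissible input,
\[
 \Prob\Big(\frac1n\sum_{a=1}^d\rho(N_a,z_a)\le D\Big)\ge1-\delta .
\]
\end{definition}

The \emph{histogram problem} is the case $\mathcal Z=\mathbb R$, $f(N)=N$. It asks for $\frac1n\sum_ix_i$ within $\ell_1$ distance $D$, as in~\cite{yefan}. Other choices give capped counts, set union, threshold queries, and any function of the counts under Hamming distortion.

The cost of a protocol is its expected total number of bits on the worst input. Public and private randomness are free. We consider three classes, the first two taken from~\cite{yefan}.
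\begin{itemize}
\item In a \emph{heterogeneous} protocol, each user sends the server one binary string, possibly empty.
\item A \emph{homogeneous} protocol is a heterogeneous protocol in which all users apply the same channel once the public randomness is fixed.
\item In an \emph{interactive} protocol, users write bits on a blackboard visible to everyone. The board and the public randomness determine who writes next and when the protocol ends. The number of rounds is unrestricted.
\end{itemize}
We call the first two classes \emph{one-round}. The infimum costs of $(D,\delta)$-accurate protocols are $\chet$, $\chom$ and $\cint$.

Unless stated otherwise, $f$ and $0<\delta<1$ are fixed and
\begin{equation}
 n\to\infty,\qquad \frac{nk}{d}\to\lambda\in(0,\infty),\qquad \frac{nD}{d}\to\Delta\in(0,\infty).
 \label{eq:regime}
\end{equation}
The sparsity $k$ may be constant or grow at any speed. We call $\lambda$ the \emph{load}. Logarithms are binary, and \eqref{eq:regime} gives $\log(d/k)=\log n+O(1)$.

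\section{Overview}

\subsection{Prior Works and Existing Results}

Fan, Ye and Yeung~\cite{fyy} introduced covering schemes for sparse aggregation under the assumption $d\gg nk$. Ye and Fan~\cite{yefan} randomized these schemes and proved that, for the histogram problem with fixed $n$ and $k$,
\[
 \chet=(1-\delta)(nk-\lfloor nD\rfloor)\log d+O(\log\log d).
\]
They also found the leading term of $\chom$. Their lower bound for growing parameters loses an additive $nk\log(2nk)$, so it is vacuous under \eqref{eq:regime}. We build on two of their ideas. One is to charge communication to the active coordinates that the messages identify. The other is to stay silent with probability $\delta$, as in variable-length compression with errors~\cite{kpv}.

Coordinate sampling is a standard compression method~\cite{konecny}. Bounds that are tight up to constant factors are known for sparse mean estimation under squared error~\cite{huang} and for learning a distribution from independent samples~\cite{diakonikolas,han}. Bounds of this precision cannot decide whether covering is first-order optimal.

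For exact computation on a blackboard, Phillips, Verbin and Zhang~\cite{pvz} proved that coordinate-wise OR costs $\Theta(d\log n)$. Their symmetrization argument makes the inputs of most players public, as ours does. Ma, Ishwar and Gupta~\cite{mig} gave a single-letter rate region for lossless computation with independent sources. They observed that computing a symmetric function reveals which users hold certain values. Braverman and Oshman~\cite{bo} used the fact that a transcript must point to a particular player to prove a logarithmic information bound for multiparty AND.

The usual way to pass from one coordinate to many is conditional information complexity~\cite{bjks}, which requires the users to be independent given an auxiliary variable. Our simulation of protocols by samplers is in the spirit of query-to-communication lifting~\cite{gpw}, but it must preserve the leading constant.

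\subsection{Our Contributions}

We reduce the communication problem to the following problem, which involves no users, messages or universe. A \emph{prior} is a finitely supported law $\pi$ on the nonnegative integers, and $\bar\pi$ is its mean.

\begin{definition}[Sampling problem]
\label{def:sampling}
Draw $N\sim\pi$ and hide $N$ independent uniform points in $[0,1]$. Let $Y(q)$ be the number of points in $[0,q]$. A \emph{sequential rule} chooses rates $0\le q_1\le\dots\le q_r\le1$ in a fixed finite number $r$ of stages and then outputs $z\in\mathcal Z$. Each choice may depend on independent randomness and on the values $Y(q_j)$ already seen. A \emph{fixed-rate rule} has $r=1$. With $Y=Y(q_r)$, the \emph{cost} of a rule is $\E Y$ and its \emph{risk} is $\E\rho(N,z)$.

For $\bullet\in\{{\rm fix},{\rm seq}\}$, let $S_\bullet(\pi,\Delta)$ be the infimum cost of a rule of that kind with risk at most $\Delta$, and put
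\[
 S_\bullet(\lambda,\Delta)=\sup_{\pi:\,\bar\pi\le\lambda}S_\bullet(\pi,\Delta).
\]
\end{definition}

Our main result, Theorem~\ref{thm:main}, states that for every $f$,
\[
 \frac{\chom}{d\log n},\ \frac{\chet}{d\log n}\longrightarrow(1-\delta)\Sfix(\lambda,\Delta),
 \qquad
 \frac{\cint}{d\log n}\longrightarrow(1-\delta)\Sseq(\lambda,\Delta).
\]
Table~\ref{tab:results} lists the consequences for the histogram problem. Covering remains optimal, even against interactive protocols, up to load exactly $52/75$. At every larger load a homogeneous one-round protocol beats it.

\begin{table}[!ht]
\centering
\caption{Leading term of $C/(1-\delta)$ for the histogram problem when $n\to\infty$ and $D/k\to\varepsilon\in(0,1)$.}
\label{tab:results}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\toprule
Regime & Protocols & Leading term & Reference\\
\midrule
$\log(nk)=o(\log d)$ & one-round & $(1-\varepsilon)nk\log d$ & \cite{yefan}\\
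$0\le\lambda\le52/75$ & all three classes & $(1-\varepsilon)nk\log(d/k)$ & Theorems~\ref{thm:threshold}, \ref{thm:extreme}\\
$52/75<\lambda<\infty$ & one-round & $\Sfix(\lambda,\varepsilon\lambda)\,d\log(d/k)$ & Theorem~\ref{thm:main}\\
$52/75<\lambda<\infty$ & interactive & $\Sseq(\lambda,\varepsilon\lambda)\,d\log(d/k)$ & Theorem~\ref{thm:main}\\
$\lambda=\infty$, $k=o(d)$ & interactive & $\sup_{\lambda'}\Sseq(\lambda',\varepsilon\lambda')\,d\log(d/k)$ & Theorem~\ref{thm:extreme}\\
\bottomrule
\end{tabular}
\end{table}

The main difficulty is that the supremum ranges over all priors. If users are conditionally independent and each is unlikely to hold a given item, the count is close to a mixed Poisson variable. Such counts do not suffice (Remark~\ref{rem:poisson}). We construct inputs whose counts have nearly any prescribed law, but whose users are exactly conditionally independent inside a small constant fraction of the population. We then move the holders of a few items into a random such subpopulation. Identifying a holder there still costs $\log n-O(1)$ bits, so the leading constant is preserved.

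Section~\ref{sec:upper} gives the protocols, Section~\ref{sec:lower} the lower bound, and Section~\ref{sec:apps} the applications. Complete proofs are in the appendices.

\section{Upper Bounds via Sampling}
\label{sec:upper}

We first record two facts about Definition~\ref{def:sampling}. Rules can be mixed, and rate one gives zero risk. Hence $S_\bullet(\pi,\cdot)$ and $S_\bullet(\lambda,\cdot)$ are finite, nonincreasing and convex, and so continuous on $(0,\infty)$.

Next, suppose $N\le m$. Replacing an output outside
\[
 \mathcal Z_m=\{z:\dist(z,f(0))\le2m\}
\]
by $f(0)$ cannot increase the loss, and outputs in $\mathcal Z_m$ have loss at most $3m$.

A rule becomes a protocol as follows. Each user attaches a private uniform number to each of its items, and reports the item when the rate for that coordinate passes this number. Since the input has no prior, we need rules that handle all priors at once. Let $\mathcal P_m$ be the compact set of priors on $\{0,\dots,m\}$ with mean at most $\lambda$.

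\begin{lemma}[Universal rules]
\label{lem:universal}
For all $m$ and $\Delta,\eta>0$, the following exist, with outputs in $\mathcal Z_m$:
\begin{enumerate}
\item[(a)] one fixed-rate rule, with rate $q$, such that $\lambda\E q\le\Sfix(\lambda,\Delta)+\eta$ and the risk is at most $\Delta+\eta$ under every $\pi\in\mathcal P_m$;
\item[(b)] a finite family of sequential rules such that, under each $\pi\in\mathcal P_m$, some member has cost below $\Sseq(\lambda,\Delta)+\eta$ and risk below $\Delta+\eta$.
\end{enumerate}
\end{lemma}

A low-rate pilot sample handles counts larger than $m$, which gives the upper bounds.

\begin{theorem}[Achievability]
\label{thm:upper}
Under \eqref{eq:regime},
\[
 \chom\le(1-\delta)(\Sfix(\lambda,\Delta)+o(1))\,d\log n,\qquad
 \cint\le(1-\delta)(\Sseq(\lambda,\Delta)+o(1))\,d\log n .
\]
\end{theorem}

\section{Lower Bounds on Communication}
\label{sec:lower}

View the input as an $n\times d$ matrix $X$ with one row per user. Its columns will be independent, with the following law $\mu_n$.

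Let $\pi$ have support exactly $\{0,\dots,m\}$ with $m\ge1$, and let $0<\kappa\le1/2$. Split the users into $G$ \emph{groups} of size $s=n/G$. Let $\beta$ be the law of $s$ independent Bernoulli$(\kappa/s)$ bits, and let $\beta^+$ be $\beta$ conditioned on being nonzero. Draw $N\sim\pi$, choose $N$ distinct groups uniformly, fill them independently from $\beta^+$, and set the other groups to zero.

The probability $\nu$ of a nonzero vector under $\beta$ is at least $\kappa-\kappa^2/2$. Thus a vector from $\beta^+$ has expected weight $\kappa/\nu\le1+\kappa$, and it has weight above one with probability at most $\kappa$. In particular,
\begin{equation}
 \bar\pi/n\le\Prob(X_i(a)=1)\le(1+\kappa)\bar\pi/n .
 \label{eq:marginal}
\end{equation}
The rare extra ones are what make the next lemma true. A \emph{window} is a set of $J$ groups.

\begin{lemma}[Independence inside a window]
\label{lem:window}
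Let $G$ be sufficiently large in terms of $\pi,\kappa,J$. For every window $w$, a column with law $\mu_n$ can be coupled with a finite random variable $W$ that determines all bits outside $w$. Given $W$, the bits in $w$ are independent, each with mean $0$ or $\kappa/s$.
\end{lemma}

Inside a window, a protocol for $d$ coordinates induces a private-coin protocol for any block of $t$ coordinates. We next show that such a protocol can only sample.

Consider a private-coin protocol with a finite tree and $v$ players, each with an input in $\{0,1,\dots,t\}$. Input $j\ge1$ stands for holding the $j$th item of the block. The probability of reaching node $\omega$ on inputs $(j_1,\dots,j_v)$ factors as $\prod_ip_i^{j_i}(\omega)$, where $p_i^j(\omega)$ is the product of player $i$'s message probabilities along the path. Given $T\ge1$, say that a path \emph{exposes} $(i,j)$ if
\begin{equation}
 p_i^j(\omega)>T\,p_i^0(\omega)\quad\text{at some node $\omega$ of the path.}
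 \label{eq:expose}
\end{equation}

In the \emph{token experiment}, $N_j$ tokens of each type $j\in\{1,\dots,t\}$ are thrown at independent uniform players. If two tokens hit one player, the outcome is $\bot$. Otherwise each player takes the type of its token as input, or $0$ if it has none, and the protocol is run. The outcome is $(\Pi,Y_1,\dots,Y_t)$, where $\Pi$ is the transcript and $Y_j$ counts the players $i$ with input $j$ for which $(i,j)$ is exposed.

A \emph{joint rule} faces $t$ copies of the sampling problem and may interleave their stages adaptively, with a bounded number of stages in all. It is fixed-rate if it chooses all $t$ rates at the start.

\begin{lemma}[Simulation by sampling]
\label{lem:sim}
Fix $t$ and $m$. For every protocol as above there is a joint rule that outputs a transcript or aborts, with the following property. For all $N_1,\dots,N_t\le m$, the law of its transcript together with the numbers of points it finds is within total variation distance $O_{t,m}((T/v)^{1/3})$ of the token experiment. If the protocol is one-round, the rule is fixed-rate.
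\end{lemma}

Blocks of $t$ coordinates, rather than single coordinates, give a bound that holds with high probability. This is needed for the factor $1-\delta$. For $\gamma\ge0$ define
\[
 V_\bullet(\pi,\gamma)=\inf\E[Y+\gamma\rho(N,z)],
\]
the infimum being over rules of kind $\bullet$.

\begin{lemma}[Joint rules gain nothing]
\label{lem:conc}
Let $N_1,\dots,N_t$ be independent with law $\pi$, and put $K_0=m(1+3\gamma)$. Every joint rule of kind $\bullet$ satisfies
\[
 \Prob\Big(\sum_{j=1}^t\big(Y_j+\gamma\rho(N_j,z_j)\big)<t\,(V_\bullet(\pi,\gamma)-\eta)\Big)\le\frac{K_0^2}{t\eta^2}.
\]
\end{lemma}

Write $P(\Pi)$ for the probability of the realized transcript.

\begin{theorem}[Every protocol pays for its samples]
\label{thm:dist}
Let $\pi$ have support $\{0,\dots,m\}$ with $m\ge1$, and let $\gamma\ge0$ and $\zeta>0$. There are $\kappa\le\zeta$ and integers $G,t$ such that the following holds for all sufficiently large multiples $n$ of $G$ and all multiples $d$ of $t$. If the columns of $X$ are independent with law $\mu_n$, every deterministic interactive protocol satisfies, with probability at least $1-\zeta$,
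\begin{equation}
 \frac{\log(1/P(\Pi))}{\log n}+\gamma\sum_{a=1}^d\rho(N_a,z_a)\ge(V_{\rm seq}(\pi,\gamma)-\zeta)\,d .
 \label{eq:dist}
\end{equation}
Deterministic one-round protocols satisfy the same bound with $V_{\rm fix}$.
\end{theorem}

\begin{proof}[Proof sketch]
Split $\log(1/P(\Pi))$ into one score per user and block. Moving all ones of a block into a random window barely changes the law of $X$, and Lemma~\ref{lem:window} then turns the execution into a token experiment. By Lemmas~\ref{lem:sim} and~\ref{lem:conc}, the number of exposed tokens plus $\gamma$ times the loss is rarely much below $tV_\bullet$.

With $T=n/\log n$, an exposed token has score about $\log n$ conditionally on the window variables. Removing this conditioning changes the scores by $O(d)$ in total, which is negligible against $d\log n$.
\end{proof}

Convex duality and a reduction that enforces sparsity give the main result.

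\begin{theorem}[Communication characterization]
\label{thm:main}
For every $f$ as in Section~\ref{sec:intro} and every $0<\delta<1$, under \eqref{eq:regime},
\begin{align*}
 \chom,\ \chet&=(1-\delta)\,\Sfix(\lambda,\Delta)\,d\log n+o(d\log n),\\
 \cint&=(1-\delta)\,\Sseq(\lambda,\Delta)\,d\log n+o(d\log n).
\end{align*}
\end{theorem}

\section{The Communication Gains from Overlap and Interaction}
\label{sec:apps}

Randomized covering~\cite{yefan} reports $nk-\lfloor nD\rfloor$ items and outputs their counts unchanged. When each report is encoded as a set, it costs $(1-\delta+o(1))(nk-nD)\log(d/k)$ bits. This corresponds to the sampling cost $\lambda-\Delta$.

\begin{theorem}[When covering is optimal]
\label{thm:threshold}
Consider the histogram problem with $0<\Delta<\lambda$.
\begin{enumerate}
\item[(a)] If $\lambda\le52/75$, then $\Sseq(\lambda,\Delta)=\Sfix(\lambda,\Delta)=\lambda-\Delta$.
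\item[(b)] If $\lambda>52/75$, then $\Sseq(\lambda,\Delta)\le\Sfix(\lambda,\Delta)<\lambda-\Delta$.
\end{enumerate}
Hence, in each of the three classes, $C\sim(1-\delta)(nk-nD)\log(d/k)$ if and only if $\lambda\le52/75$.
\end{theorem}

\begin{proof}[Proof sketch]
Covering cannot be improved if the number of points seen is always a posterior median of $N$. This holds exactly when
\begin{equation}
 \sum_N\pi(N)\binom Ny\le2\pi(y)\qquad\text{for all }y\ge0 .
 \label{eq:median}
\end{equation}
The largest mean allowed by \eqref{eq:median} is $52/75$, attained by $\pi^*=(75,52,18,4,1)/150$ on $\{0,\dots,4\}$. The dual solution of this linear program gives a rule that beats covering at any larger load.
\end{proof}

\begin{remark}
\label{rem:poisson}
For a Poisson count with random mean $\theta$, condition \eqref{eq:median} reads $\E[\theta^y(1-2e^{-\theta})]\le0$. Letting $y\to\infty$ forces $\theta\le\ln2$ almost surely. Since $\ln2=0.69314\ldots$ and $52/75=0.69333\ldots$, no mixed Poisson law satisfies \eqref{eq:median} at the threshold.
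\end{remark}

The two extreme loads reduce to finite ones. With Theorem~\ref{thm:main}, the next result determines $\cint$ for the histogram problem to first order at any fixed relative distortion, whenever $n\to\infty$ and $k=o(d)$.

\begin{theorem}[Vanishing and diverging loads]
\label{thm:extreme}
Consider the histogram problem with $n\to\infty$ and $D/k\to\varepsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] If $nk/d\to0$, then $\chom\sim\chet\sim\cint\sim(1-\delta)(1-\varepsilon)nk\log(d/k)$.
\item[(b)] If $nk/d\to\infty$ and $d/k\to\infty$, then $\cint\sim(1-\delta)S_\infty(\varepsilon)\,d\log(d/k)$, where $S_\infty(\varepsilon)=\sup_\lambda\Sseq(\lambda,\varepsilon\lambda)\in(0,\infty)$.
\end{enumerate}
\end{theorem}

Finally, the two values in Theorem~\ref{thm:main} can be far apart.

\begin{theorem}[Approximate set union]
\label{thm:union}
Let $f(N)=\one\{N>0\}$, with Hamming distance on $\mathcal Z=\{0,1\}$. For $\lambda\ge1$ and $0<\Delta\le1/4$,
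\[
 \chom\sim\chet\sim(1-\delta)\lambda(1-2\Delta)\,d\log n,\qquad
 \cint\sim(1-\delta)(1-\sqrt\Delta)^2\,d\log n .
\]
\end{theorem}

\section{Conclusion}

At every finite positive load, sparse aggregation costs $\log n$ bits per sampled item, and no protocol needs fewer samples than the best rule for a single count. To first order, heterogeneous encoders gain nothing, and interaction gains exactly what sequential sampling gains over fixed-rate sampling.

Three questions remain for the histogram problem. Above load $52/75$ our answer is a variational formula, and we do not have a closed form. We have not determined whether $\Sseq<\Sfix$ in that range. We also do not determine the one-round constant when $nk/d\to\infty$, where free empty messages can carry a significant amount of information.

\appendices

\section{Omitted Proofs in Section~\ref{sec:upper}}

\subsection{Proof of Lemma~\ref{lem:universal}}

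(a) Call a fixed-rate rule admissible if $\lambda\E q\le\Sfix(\lambda,\Delta)+\eta$ and its outputs lie in $\mathcal Z_m$. Given $\pi\in\mathcal P_m$ and $\epsilon\in(0,1)$, choose a prior $\pi'$ so that $(1-\epsilon)\pi+\epsilon\pi'$ has mean exactly $\lambda$. Under this mixture a fixed-rate rule costs $\lambda\E q$, so some rule obeying the rate bound has risk at most $\Delta$. Its risk under $\pi$ is at most $\Delta/(1-\epsilon)$, also after its outputs are moved into $\mathcal Z_m$.

Thus, for each $\pi\in\mathcal P_m$, the infimum risk of admissible rules is at most $\Delta$. Their risk vectors $(\E[\rho\mid N])_{N\le m}$ form a bounded convex set. The minimax theorem, applied to its closure and $\mathcal P_m$, gives the claim.

(b) Each $\pi\in\mathcal P_m$ has a rule satisfying both strict inequalities. Cost and risk are linear in $\pi$, so that rule works in a neighborhood of $\pi$. Take a finite subcover. \qed

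\subsection{Proof of Theorem~\ref{thm:upper}}

Fix $0<\Delta'<\Delta$ and $0<\zeta<\delta/2$. Take $\eta>0$ with $1/\eta$ an integer and $\Delta'+3\eta<\Delta$. Let $M$ be large, and choose $m$ so that $\Prob(\operatorname{Bin}(N,\eta)<M)\le M^{-1/2}$ for all $N>m$. Apply Lemma~\ref{lem:universal} with $\Delta'$.

\emph{Pilot sample.} Every user reports each of its items independently with probability $\eta$. Let $Y^0_a$ be the number of reports of $a$. If $Y_a^0\ge M$, declare $a$ heavy and output $f(Y^0_a/\eta)$. By the Cauchy--Schwarz and Markov inequalities,
\begin{equation}
 \E\big[|N_a-Y^0_a/\eta|;\,Y_a^0\ge M\big]\le\sqrt{N_a/\eta}\,\sqrt{\eta N_a/M}=N_a/\sqrt M .
 \label{eq:pilot}
\end{equation}
All other outputs will lie in $\mathcal Z_m$, so an undeclared coordinate with $N_a>m$ has loss at most $3N_a$. These two kinds of coordinates have total expected loss at most $4nk/\sqrt M$. For $M$ large, their loss exceeds $\eta d$ with probability at most $\zeta$. Also, the undeclared coordinates with $N_a>m$ contain at most $nk/\sqrt M\le\eta d$ ones in expectation.

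\emph{Main sample.} Let $\pi_x$ be the empirical law of $N_a\one\{N_a\le m\}$ over $a$. Its mean is at most $nk/d$, so it is within $o(1)$ of $\mathcal P_m$, uniformly in the input. We run rules independently across coordinates, using public randomness for the rules and fresh private uniform numbers for the items.

In the one-round case, run the rule of Lemma~\ref{lem:universal}(a) on all coordinates, and let the server ignore it on heavy ones. The protocol is homogeneous, and this step reports at most $nk\,\E q$ items in expectation.

In the interactive case, the users first report all their items in $\lceil\sqrt d\rceil$ independent public random coordinates. This takes $o(d)$ reports in expectation and estimates $\pi_x$ within $o(1)$ with probability $1-o(1)$. Take the point of $\mathcal P_m$ nearest to the estimate, and run its rule from Lemma~\ref{lem:universal}(b) on all undeclared coordinates in parallel.

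In both cases the expected total number of reports is at most $(S_\bullet(\lambda,\Delta')+O(\eta))d$. Given a good estimate of $\pi_x$ where one is needed, the loss on undeclared coordinates with $N_a\le m$ is bounded by a sum of $d$ independent variables in $[0,3m]$. This sum has mean at most $(\Delta'+\eta+o(1))d$. Therefore, for large $n$, the total loss is at most $(\Delta'+3\eta)d\le nD$ with probability at least $1-2\zeta$.

\emph{Encoding.} A set of $j\le k$ items has a prefix-free description of length
\[
 j+1+\Big\lceil\log\binom dj\Big\rceil\le j\log(d/k)+O(k).
\]
The number of stages is bounded, so the communication is at most $\log n$ per report plus $O(d)$. Run the protocol with public probability $(1-\delta)/(1-2\zeta)$, and send nothing otherwise. Finally let $\eta,\zeta\to0$ and $\Delta'\to\Delta$. \qed

\section{Omitted Proofs in Section~\ref{sec:lower}}

\subsection{Proof of Lemma~\ref{lem:window}}

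Put $g(j)=\pi(j)/\binom Gj$ for $j\le m$, and $g(j)=0$ for $j>m$. For $G$ large, $Jg(j+1)\le(\kappa/2)g(j)\le\nu g(j)$ for all $j$.

Condition on the bits outside $w$, and suppose they occupy $j$ groups. Let $\beta^0$ be the point mass at the zero vector. The conditional law in $w$ is proportional to
\[
 \sum_{A\subseteq w}g(j+|A|)\,(\beta^+)^{\otimes A}\otimes(\beta^0)^{\otimes(w\setminus A)} .
\]
Substitute $\beta^+=(\beta-(1-\nu)\beta^0)/\nu$ and expand. The coefficient of $\beta^{\otimes A}\otimes(\beta^0)^{\otimes(w\setminus A)}$ is
\[
 \nu^{-|A|}\sum_{l\ge0}(-1)^l\binom{J-|A|}{l}\Big(\frac{1-\nu}{\nu}\Big)^lg(j+|A|+l).
\]
The terms are nonincreasing in absolute value, because $\binom r{l+1}\le J\binom rl$ for $r\le J$. So every coefficient is nonnegative, and the conditional law is a mixture of these product laws. Let $W$ consist of the outside bits and the mixture index $A$. \qed

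\subsection{Proof of Lemma~\ref{lem:sim}}

Put $\tau=T/v$ and $\xi=\tau^{1/3}$. We may assume $\tau\le\xi/2$, since otherwise the bound is trivial. Rescale so that the hidden points of each coordinate are uniform on $[0,1+\xi]$.

\emph{The rule.} A state $\sigma$ consists of a node $\omega$ and a set of \emph{caught} players with known inputs. Define
\[
 \ell_{ij}=\frac{p_i^j(\omega)}{v\,p_i^0(\omega)}
\]
if $i$ is not caught and $(i,j)$ has not been exposed, and $\ell_{ij}=0$ otherwise. Then $0\le\ell_{ij}\le\tau$. Let $h_j=\sum_i\ell_{ij}$, and let $e_j$ be the uninspected length in coordinate $j$. Initially $h_j=1$ and $e_j=1+\xi$. At an internal node with speaker $i$, let $P_j$ be the law of the next message under input $j$. The rule acts as follows.
\begin{enumerate}
\item If $e_j<h_j+\tau$ for some $j$, abort.
\item If $i$ is caught with input $j$, draw its message from $P_j$.
\item Otherwise, for each $j$ with $\ell_{ij}>0$, let $A_j$ be the set of messages that would expose $(i,j)$. For each $y\in A_j$, inspect the next interval of length $\ell_{ij}P_j(y)$ in coordinate $j$. If no point is found, draw the message from $P_0$. If exactly one is found, in the interval of $(j,y)$, then $i$ is caught with input $j$ and sends $y$. If several are found, abort.
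\end{enumerate}
Uncaught players always speak according to $P_0$, so the denominators above are positive. Step 3 inspects length at most $\ell_{ij}\le e_j$ and replaces $\ell_{ij}$ by a value at most $\tau$. Hence $e_j-h_j$ falls by at most $\tau$ per step. By step 1,
\begin{equation}
 h_j\le e_j\quad\text{at every state whose predecessors all pass step 1.}
 \label{eq:he}
\end{equation}

\emph{Step 1 rarely aborts.} In step 3, condition on the past and on finding no point. If $\ell_{ij}>0$, the new weight is $\ell'=\ell_{ij}\one\{y\notin A_j\}P_j(y)/P_0(y)$ with $y\sim P_0$. Messages with $P_0(y)=0<P_j(y)$ lie in $A_j$, so $\E\ell'=\ell_{ij}(1-P_j(A_j))$. The increment of $h_j-e_j$ is therefore $\ell'-\E\ell'$. When a player is caught, the increment is nonpositive. Thus $h_j-e_j\le-\xi+\Xi_j$, where $\Xi_j$ is the martingale that sums the increments $\ell'-\E\ell'$.

The function $\phi(x)=x(2\tau-x)$ is nonnegative and increasing on $[0,\tau]$, and
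\[
 \E\phi(\ell')=\phi(\E\ell')-\Var\ell'\le\phi(\ell_{ij})-\Var\ell' .
\]
Catching a player also cannot increase $\sum_i\phi(\ell_{ij})$. Telescoping gives $\E\Xi_j^2\le v\phi(1/v)\le2\tau$ at the end of the run. Step 1 aborts only if some $\Xi_j$ exceeds $\xi-\tau\ge\xi/2$. By Kolmogorov's maximal inequality, this has probability at most $8t\tau/\xi^2=8t\xi$.

\emph{Comparison with the token experiment.} In that experiment, call a player caught once the pair formed by it and its token's type is exposed. Consider a state $\sigma$ that the experiment reaches with positive probability without a collision, and whose predecessors all pass step 1. Each uncaught player has $p_i^0(\omega)>0$, because it either has input $0$ or satisfies $0<p_i^j\le Tp_i^0$ for its input $j$. Let $Y_j$ be the number of caught players with input $j$, let $j_i$ be the input of caught player $i$, and put
\[
 c(\sigma)=\prod_j\frac{N_j!}{(N_j-Y_j)!}\prod_{i\text{ caught}}\frac{p_i^{j_i}(\omega)}v\prod_{i\text{ uncaught}}p_i^0(\omega).
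\]

The rule reaches $\sigma$ when each catching interval holds one point, all other points are uninspected, and the drawn messages follow the path. For a caught player, the probabilities of its drawn messages times the length of its interval equal $p_i^{j_i}(\omega)/v$. Hence
\[
 \Prob_{\rm rule}(\sigma)=(1+\xi)^{-\sum_jN_j}\,c(\sigma)\prod_je_j^{N_j-Y_j}.
\]
In the experiment, the remaining tokens sit at distinct uncaught players and are unexposed. Placing one of type $j$ at player $i$ contributes a factor $\ell_{ij}$. Dropping distinctness and using \eqref{eq:he},
\begin{equation}
 \Prob_{\rm token}(\sigma)\le c(\sigma)\prod_jh_j^{N_j-Y_j}\le(1+\xi)^{tm}\,\Prob_{\rm rule}(\sigma).
 \label{eq:dominate}
\end{equation}

Sum \eqref{eq:dominate} over the states that fail step 1 for the first time. The experiment meets such a state with probability at most $8t\xi(1+\xi)^{tm}$. It has a collision with probability at most $(tm)^2/v=O(\xi)$. Its remaining mass $1-O(\xi)$ lies on terminal states that satisfy \eqref{eq:dominate}. At these states the rule has found exactly $Y_j$ points in coordinate $j$. This proves the total variation bound.

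\emph{One round.} Here each player speaks once, its laws $P_j$ do not depend on earlier messages, and $\ell_{ij}=1/v$ at its turn. All intervals of step 3 are thus known in advance, and their total length in each coordinate is at most one. Inspect their union at once, and generate the positions of the points found as independent uniform variables in that union. Runs that do not abort are unchanged. \qed

\subsection{Proof of Lemma~\ref{lem:conc}}

We may assume that the outputs lie in $\mathcal Z_m$, so each payoff $Y_j+\gamma\rho(N_j,z_j)$ lies in $[0,K_0]$. Condition on the rule's own randomness. Given its observations, the coordinates are independent. A coordinate inspected up to $q$ with $y$ points found has posterior proportional to
\begin{equation}
 \pi(N)\binom Ny(1-q)^{N-y},
 \label{eq:posterior}
\end{equation}
and its other points are uniform on $(q,1]$.

For sequential rules, let $Z_j$ be the infimum expected total payoff of a single-coordinate rule continued from the current state of coordinate $j$. Initially $Z_j=V_{\rm seq}$. Process inspections one at a time. After the outputs are chosen, reveal the $N_j$ one at a time, and set $Z_j$ to the actual payoff when $N_j$ is revealed.

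Each step changes one $Z_j$, selected by the past, to a value $Z_j'$ with conditional mean at least $Z_j$. Since $Z_j\ge0$, conditionally $\Var Z_j'\le\E Z_j'^2-Z_j^2$. Telescoping shows that the martingale part of the submartingale $\sum_jZ_j$ has variance at most $tK_0^2$. Chebyshev's inequality gives the claim.

For fixed-rate rules, start $Z_j$ at the infimum expected payoff for its rate, which is at least $V_{\rm fix}$. Reveal the $Y_j$ one at a time, replacing $Z_j$ by the infimum conditional expected payoff given $Y_j$. Then reveal the $N_j$ and argue as before. \qed

\subsection{Proof of Theorem~\ref{thm:dist}}

Write $V=V_\bullet(\pi,\gamma)$. The claim is trivial if $V=0$, so fix a small $\eta\in(0,V)$. Choose $t$, then $\kappa\le\min\{\zeta,1/2\}$ and $J$, so that
\begin{equation}
 \frac{K_0^2}{t\eta^2}+tm\kappa+\frac{2(tm)^2}J\le\frac{\eta^2}2 .
 \label{eq:constants}
\end{equation}
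Then choose $G\ge J$ by Lemma~\ref{lem:window}. Implied constants may depend on these choices, but not on $n$, $d$ or the protocol.

We use one elementary estimate. Let $Z,U,F$ be finite random variables, with $0$ a distinguished value of $Z$, and let $\iota(Z;U|F)=\log\frac{P(Z|U,F)}{P(Z|F)}$. Writing $\iota_-$ for the negative part,
\begin{equation}
 \E\iota_-\le3\Prob(Z\ne0),\qquad \E|\iota|\le I(Z;U|F)+6\Prob(Z\ne0).
 \label{eq:density}
\end{equation}
Indeed, any two laws $p,p'$ satisfy
\[
 \sum_zp(z)\Big(\log\frac{p'(z)}{p(z)}\Big)_+\le(\log e)\sum_z(p'(z)-p(z))_+\le(\log e)\big(2-p(0)-p'(0)\big).
\]
Averaging gives the first bound, and $|\iota|=\iota+2\iota_-$ gives the second.

\smallskip\noindent\emph{Step 1: Scores.}
Split the coordinates into $B=d/t$ consecutive blocks. Let $X_{ib}\in\{0,1\}^t$ be block $b$ of row $i$, and let $F_{ib}=(X_1,\dots,X_{i-1},X_{i,<b})$. Define
\[
 \alpha_{ib}=\iota(X_{ib};\Pi|F_{ib}),\qquad L=\log n-3\log\log n,\qquad H_b=|\{i:\alpha_{ib}\ge L\}| .
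\]
Since $\Pi$ is a function of $X$, the chain rule gives $\sum_{i,b}\alpha_{ib}=\log(1/P(\Pi))$. By \eqref{eq:marginal} and \eqref{eq:density},
\begin{equation}
 \log\frac1{P(\Pi)}\ge L\sum_bH_b-\sum_{i,b}(\alpha_{ib})_-,\qquad \E\sum_{i,b}(\alpha_{ib})_-=O(d).
 \label{eq:scores}
\end{equation}
Let $\mathcal F_b$ be the event
\[
 H_b+\gamma\sum_{a\text{ in block }b}\rho(N_a,z_a)<t(V-\eta).
\]
It depends only on $X$. We will show that it is rare for most $b$.

\smallskip\noindent\emph{Step 2: Conditioning on a window changes the scores little.}
Fix a window $w$. Attach the variable of Lemma~\ref{lem:window} independently to each column. Let $W_b$ collect these variables over block $b$, and let $W=(W_1,\dots,W_B)$. For a user $i$ in $w$, put $\hat\alpha_{ib}=\iota(X_{ib};\Pi|F_{ib},W)$. Then
\[
 \hat\alpha_{ib}-\alpha_{ib}=\iota(X_{ib};W|\Pi,F_{ib})-\iota(X_{ib};W|F_{ib}).
\]
Let $X_{-i}$ denote the other rows. By \eqref{eq:density} and the chain rule,
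\[
 \sum_b\E|\hat\alpha_{ib}-\alpha_{ib}|\le I(X_i;W,X_{-i}|\Pi)+I(X_i;W,X_{-i})+O(d/n).
\]

Every message is a function of the earlier messages and of either $X_i$ or $X_{-i}$. Conditioning on it therefore cannot increase the mutual information between $X_i$ and $(W,X_{-i})$, a standard property of public discussion~\cite{ac}. So the first term is at most the second, which equals $I(X_i;W)$ by Lemma~\ref{lem:window}.

A bit of $X_i$ has mean $\Theta(1/n)$ and conditional mean $O(1/n)$ given $W$. Bounding relative entropy by the $\chi^2$ divergence gives information $O(1/n)$ per column. Summing over columns and users,
\begin{equation}
 \sum_b\sum_{i\text{ in }w}\E|\hat\alpha_{ib}-\alpha_{ib}|=O(d).
 \label{eq:stable}
\end{equation}

\smallskip\noindent\emph{Step 3: The block protocol.}
From now on, let $w$ be uniform and independent of $X$. Fix $b$ and put $U=(w,X_{<b},W_{>b})$, where $X_{<b}$ is the first $b-1$ blocks of all rows.

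Given $U$, define a private-coin protocol for the $v=Js$ users in $w$. User $i$ receives $x\in\{0,1\}^t$ and uses it as block $b$. It reads its earlier blocks from $U$ and privately draws its later blocks from their conditional law given $W_{>b}$. Users outside $w$ have zero in block $b$, so their rows are known and their moves are automatic. The original protocol is then run.

This block protocol is one-round if the original is. Let $p_i^x$ be its likelihood factors. Define exposure of $(i,x)$ by \eqref{eq:expose} with $T=n/\log n$, so that $T/v\to0$.

Return to the original distribution, and suppose that block $b$ vanishes outside $w$. By Lemma~\ref{lem:window}, given $U$, $W_b$ and block $b$, the transcript has the law of the block protocol. Rows are independent given $W$, and the inputs leading to a transcript form a product set. Hence, with $x=X_{ib}$,
\[
 2^{-\hat\alpha_{ib}}=\sum_{x'}\Prob(X_{ib}=x'|W_b)\,\frac{p_i^{x'}(\Pi)}{p_i^x(\Pi)} .
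\]
Each ratio has conditional expectation at most one, and the weights with $x'\ne0$ sum to $O(1/n)$.

Now let $x\neq0$. The expectation of $p_i^0/p_i^x$ on the event that $(i,x)$ is exposed is at most the probability of that event when user $i$ has input $0$. Summing \eqref{eq:expose} over the first exposing nodes bounds this probability by $1/T$. Thus $\E[2^{-\hat\alpha_{ib}};\text{exposed}]=O(\log n/n)$, and conditionally
\begin{equation}
 \Prob\big((i,x)\text{ is exposed},\ \hat\alpha_{ib}<\log n-2\log\log n\big)=O(1/\log n).
 \label{eq:exposed-score}
\end{equation}

Let $\mathcal E_b$ be the event that block $b$ vanishes outside $w$ and some user $i$ has $X_{ib}\ne0$, $(i,X_{ib})$ exposed, and $\alpha_{ib}<L$. It depends only on $(U,X)$. A block has $O(1)$ nonzero rows in expectation. So \eqref{eq:stable}, \eqref{eq:exposed-score} and Markov's inequality give
\begin{equation}
 \frac1B\sum_b\Prob(\mathcal E_b)=O(1/\log\log n).
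 \label{eq:Eb}
\end{equation}

\smallskip\noindent\emph{Step 4: Moving a block into the window.}
Define a second law $\widetilde\Prob$ for $(U,X)$ by changing only block $b$. Draw $N_1,\dots,N_t$ independently from $\pi$, and throw $N_j$ tokens at independent uniform users of $w$ to form the $j$th column. Let $\Gamma$ be the event that no group receives two tokens. Under $\Prob$, let $\Gamma$ be the event that no group contains two ones in block $b$. The scores remain the functions of $X$ defined in Step 1.

We compare the two laws in two ways. First, given the counts drawn from $\pi$,
\[
 \widetilde\Prob(\Gamma^c)\le(tm)^2/J,\qquad \Prob(\Gamma^c)\le tm\kappa+(tm)^2/G.
\]
Given the counts and $\Gamma$, block $b$ is uniform over the same configurations under both laws, because $w$ is uniform. It is independent of the other blocks of $X$ under both. Since $\mathcal F_b$ depends only on $X$,
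\begin{equation}
 \Prob(\mathcal F_b)\le\widetilde\Prob(\mathcal F_b\cap\Gamma)+tm\kappa+2(tm)^2/J .
 \label{eq:close}
\end{equation}

Second, given $w$, a configuration in $\Gamma$ supported in $w$ has probability $\prod_j\pi(N_j)N_j!\,(Js)^{-N_j}$ under $\widetilde\Prob$. Under $\Prob$ it has probability at least $\prod_j\pi(N_j)N_j!\,((1-\kappa)/(Gs))^{N_j}$. Therefore
\begin{equation}
 \widetilde\Prob(\mathcal E_b\cap\Gamma)\le(2G/J)^{tm}\,\Prob(\mathcal E_b).
 \label{eq:dom}
\end{equation}
The factor is large, but it does not depend on $n$.

Under $\widetilde\Prob$ and given $U$, the execution is a token experiment for the block protocol, with type $j$ corresponding to the $j$th unit vector. On $\Gamma\setminus\mathcal E_b$ every exposed token is counted by $H_b$, so $H_b\ge\sum_jY_j$. Let the rule of Lemma~\ref{lem:sim} output what the server outputs on the simulated transcript, or $f(0)$ if it aborts. Lemma~\ref{lem:conc} gives
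\[
 \widetilde\Prob\big((\mathcal F_b\cap\Gamma)\setminus\mathcal E_b\big)\le\frac{K_0^2}{t\eta^2}+o(1).
\]
Together with \eqref{eq:constants} and \eqref{eq:Eb}--\eqref{eq:dom}, this yields $\frac1B\sum_b\Prob(\mathcal F_b)\le\eta^2$ for large $n$.

\smallskip\noindent\emph{Step 5: Summing over blocks.}
With probability at least $1-\eta$, at most $\eta B$ of the events $\mathcal F_b$ occur. In that case
\[
 \sum_bH_b+\gamma\sum_a\rho(N_a,z_a)\ge(1-\eta)(V-\eta)d .
\]
By \eqref{eq:scores}, the negative scores total at most $\eta d\log n$ with probability $1-o(1)$. Since $L/\log n\to1$, taking $\eta$ small in terms of $\zeta$ and $V$ proves \eqref{eq:dist}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

By Theorem~\ref{thm:upper} and $\chet\le\chom$, it remains to bound $\chet$ and $\cint$ from below. We may assume $S_\bullet(\lambda,\Delta)>0$.

\emph{Choice of prior.} Let $0<c<S_\bullet(\lambda,\Delta)$, and take $\pi$ with $\bar\pi\le\lambda$ and $S_\bullet(\pi,\Delta)>c$. The function $S_\bullet(\pi,\cdot)$ has a subgradient $-\gamma\le0$ at $\Delta>0$. Every rule then has cost at least $S_\bullet(\pi,\Delta)-\gamma(\text{risk}-\Delta)$, so
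\[
 V_\bullet(\pi,\gamma)>c+\gamma\Delta .
\]
Mixing $\pi$ with weight $\epsilon$ of another prior multiplies $V_\bullet$ by at least $1-\epsilon$. We may therefore also assume that $\pi$ has support $\{0,\dots,m\}$ with $m\ge1$, and that $\bar\pi<\lambda$. Take any $\zeta>0$ with $(1+\zeta)\bar\pi<\lambda$ and $V_\bullet(\pi,\gamma)-\zeta>c+\gamma\Delta$. Let $\kappa,G,t$ be given by Theorem~\ref{thm:dist}.

\emph{Enforcing sparsity.} Put $K=\lceil\log^2n\rceil$. Let $n'$ be the largest multiple of $G$ not exceeding $n/K$, and $d'$ the largest multiple of $t$ not exceeding $d$. Then $\log n'\sim\log n$. Draw an $n'\times d'$ matrix with independent columns from $\mu_{n'}$.

Each of the $n'$ players simulates $K$ users. If its row has weight at most $Kk$, it divides the ones among them, at most $k$ each. Otherwise it gives them all zero. Unused users and coordinates are zero. This simulation preserves the one-round property.

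By \eqref{eq:marginal}, a row weight is binomial with mean at most $(1-\Omega(1))Kk$. By the Chernoff bound, some row is too heavy with probability at most $ne^{-\Omega(K)}=o(1)$. So an accurate protocol has loss at most $nD$ on this matrix with probability at least $1-\delta-o(1)$.

\emph{From probabilities to lengths.} Fix all randomness of the protocol, and let $|\Pi|$ be the number of bits sent. A protocol of finite cost almost surely has a finite tree after this step, since there are finitely many inputs.

Blackboard transcripts are prefix-free. For a one-round protocol, precede each message by a self-delimiting code for its length. This gives a prefix-free description of $\Pi$ with at most $(1+\zeta)|\Pi|+O_\zeta(n)$ bits. By Kraft's inequality, in both cases
\begin{equation}
 \log(1/P(\Pi))\le(1+\zeta)|\Pi|+O_\zeta(nk)
 \label{eq:kraft}
\end{equation}
with probability at least $1-2^{-nk}$.

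Apply Theorem~\ref{thm:dist} for each value of the randomness. With overall probability at least $1-\delta-\zeta-o(1)$,
\[
 (1+\zeta)|\Pi|\ge\big((V_\bullet(\pi,\gamma)-\zeta)d'-\gamma nD\big)\log n'-O_\zeta(d)\ge c\,d\log n .
\]
The worst-case expected cost is at least $\E|\Pi|$. Let $\zeta\to0$ and then $c\to S_\bullet(\lambda,\Delta)$. \qed

\section{Omitted Proofs in Section~\ref{sec:apps}}

\subsection{Proof of Theorem~\ref{thm:threshold}}

Put $\lambda^*=52/75$. For $r\in[0,\lambda]$ and $\bar\pi\le\lambda$, the rule with rate $1-r/\lambda$ and output $Y$ shows that
\begin{equation}
 \Sseq(\pi,r)\le\Sfix(\pi,r)\le\lambda-r .
 \label{eq:cover}
\end{equation}

(a) The prior $\pi^*=(75,52,18,4,1)/150$ has mean $104/150=\lambda^*$. For $y=0,\dots,4$, the left side of \eqref{eq:median} equals $(150,104,36,8,1)/150$, so \eqref{eq:median} holds. Mixing with the point mass at zero gives a prior of any mean $\lambda\le\lambda^*$ that still satisfies \eqref{eq:median}.

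By \eqref{eq:posterior} and \eqref{eq:median}, whenever a rule stops, the posterior probability of $N=Y$ is at least $1/2$. Thus $Y$ is a posterior median, and
\begin{equation}
 \E Y+\E|N-z|\ge\E Y+\E(N-Y)=\bar\pi .
 \label{eq:line}
\end{equation}
Hence $\Sseq(\lambda,\Delta)\ge\lambda-\Delta$.

(b) Let $(c_0,c_1,c_2,c_3)=(52,29,12,2)/75$. For every integer $N\ge0$,
\begin{equation}
 \sum_{y=0}^3c_y\Big[\binom Ny-2\cdot\one\{N=y\}\Big]\ge N-\lambda^* .
 \label{eq:dual}
\end{equation}
After multiplication by $75$, both sides equal $-52,23,98,173,248$ for $N=0,\dots,4$. From $N=4$ on, the left side grows by $29+12N+2\binom N2>75$ per step, which proves \eqref{eq:dual}.

Define the \emph{saving} of a rule at $N$ to be $N-\E[Y+|N-z|\mid N]$. Fix $\epsilon\in(0,1)$ with $(1-\epsilon)\lambda>\lambda^*+\epsilon$. We combine five fixed-rate rules.

The first has rate $1/2$. It outputs $Y$ if $Y<M$ and $2Y$ otherwise, where $M\ge16/\epsilon^2$. Its saving is $\E[N-Y-|N-2Y|;\,Y\ge M]$. By \eqref{eq:pilot}, this is at least $-\epsilon N/4$ for all $N$. It equals $N/2-o(N)$ as $N\to\infty$, so it is at least $N/4$ for all $N$ above some $m\ge3$.

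For $y=0,\dots,3$, the other rules have rate $q$ and output $Y+\one\{Y=y\}$. Their savings are
\[
 q^y\Big[\binom Ny(1-q)^{N-y}-2\cdot\one\{N=y\}\Big],
\]
which are nonnegative for $N>3$.

Mix the five rules with weights proportional to $4$ and $c_yq^{-y}$, and let $Z\ge4$ be the sum of these weights. For small $q>0$, the mixture saves at least $((1-\epsilon)N-\lambda^*-\epsilon)/Z$ at every $N$. For $N\le m$ this follows from \eqref{eq:dual} by continuity in $q$. For $N>m$ the first rule alone contributes $N/Z$.

Consequently, under every prior with $\bar\pi\le\lambda$, the cost and risk of the mixture sum to at most $\lambda-\sigma$, where
\[
 \sigma=\frac{(1-\epsilon)\lambda-\lambda^*-\epsilon}{Z}>0 .
\]
The function $r\mapsto\lambda-r-\Sfix(\pi,r)$ is concave on $[0,\lambda]$, nonnegative by \eqref{eq:cover}, and at least $\sigma$ at the risk of the mixture. It is therefore at least $\sigma\min\{\Delta,\lambda-\Delta\}/\lambda$ at $\Delta$, uniformly in $\pi$. This proves (b). The last assertion follows from Theorem~\ref{thm:main}. \qed

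\subsection{Proof of Theorem~\ref{thm:extreme}}

(a) For the upper bound, report each item independently with probability slightly above $1-\varepsilon$, and output the reported counts. This is accurate with probability $1-o(1)$. The encoding and public silence from the proof of Theorem~\ref{thm:upper} give the stated cost in all three classes.

For the lower bound, let $\pi$ be uniform on $\{0,1\}$. It satisfies \eqref{eq:median}, so $V_{\rm fix}(\pi,1)\ge V_{\rm seq}(\pi,1)\ge1/2$ by \eqref{eq:line}. Fix a small $\zeta$, and take $\kappa,G,t$ from Theorem~\ref{thm:dist}. Let $d_0$ be the largest multiple of $t$ not exceeding $2(1-\zeta)nk$, and let $Q=\lfloor d/d_0\rfloor$.

Draw an $n'\times d_0$ matrix as in Appendix~\ref{app:main}. Again no row is too heavy, with probability $1-o(1)$. Choose $d_0$ disjoint segments of $Q$ coordinates, and place column $a$ at an independent uniform position $U_a$ in segment $a$. Fix the randomness of the protocol.

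Apply Theorem~\ref{thm:dist} given $U=(U_a)$. Except with probability $\zeta+o(1)$, success implies
\[
 \log(1/P(\Pi|U))\ge(1-\varepsilon-O(\zeta))\,nk\log n' .
\]

Next, with probability $1-o(1)$ there are $(1-O(\zeta))nk$ nonzero columns. On success, $\|z\|_1\le2nk$, so the set $A$ of coordinates with output above $\zeta$ has size at most $2nk/\zeta$. A nonzero column placed outside $A$ has loss at least $1-\zeta$. Thus $A$ contains at least $j=(1-\varepsilon-O(\zeta))nk$ of the positions $U_a$.

If $U$ and $\Pi$ were independent, these two properties of $A$ would hold with probability at most $p_0=2^{2nk/\zeta}Q^{-j}$. So the probability that they hold while $P(\Pi|U)/P(\Pi)\le2^{-nk}/p_0$ is at most $2^{-nk}$. Except with probability $o(1)$, success therefore also implies
\[
 \log\frac{P(\Pi|U)}{P(\Pi)}\ge j\log Q-O_\zeta(nk).
\]
Add the two bounds, use $\log(n'Q)\sim\log(d/k)$ and \eqref{eq:kraft}, and let $\zeta\to0$.

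(b) Fix $\lambda$ and put $n_0=\lfloor\lambda d/k\rfloor$. Then $n_0\to\infty$, $n/n_0\to\infty$ and $\log n_0\sim\log(d/k)$.

A protocol for $n$ users gives one for $n_0$ users: copy each input $\lfloor n/n_0\rfloor$ times, pad with zero inputs, and rescale the output. Its distortion is $(1+o(1))D$. By Theorem~\ref{thm:main},
\[
 \liminf\frac{\cint}{d\log(d/k)}\ge(1-\delta)\Sseq(\lambda,\varepsilon\lambda)\qquad\text{for every }\lambda .
\]

Conversely, publicly sample $n_0$ users with replacement. Their average differs from $u=\frac1n\sum_ix_i$ in expected $\ell_1$ distance by at most $\sum_a\sqrt{u(a)/n_0}\le\sqrt{dk/n_0}\sim k/\sqrt\lambda$. For $\lambda$ large in terms of $\zeta$, the distance exceeds $\zeta k$ with probability at most $\zeta$. Running a $(D-\zeta k,\delta-\zeta)$-accurate protocol on the sample gives
\[
 \limsup\frac{\cint}{d\log(d/k)}\le(1-\delta+\zeta)\,\Sseq(\lambda,(\varepsilon-\zeta)\lambda)\le(1-\delta+\zeta)\,S_\infty(\varepsilon-\zeta).
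\]
The middle expression is finite, so the two displays show that $S_\infty$ is finite on $(0,1)$. It is positive by Theorem~\ref{thm:threshold}(a). As a supremum of convex functions it is convex, hence continuous. Let $\zeta\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:union}}

By Theorem~\ref{thm:main}, it suffices to compute the two sampling values.

\emph{Fixed rate.} Use rate one with probability $1-2\Delta$. Otherwise use rate zero and output a fair coin. This has risk $\Delta$ and cost at most $\lambda(1-2\Delta)$.

Conversely, mix the uniform law on $\{0,1\}$ with weight $\epsilon$ of a prior that raises the mean to $\lambda$. The risk at rate $q$ is at least $(1-\epsilon)(1-q)/2$. So risk at most $\Delta$ requires cost at least $\lambda(1-2\Delta/(1-\epsilon))$. Let $\epsilon\to0$.

\emph{Sequential.} Let $p=\Prob(N>0)$. Raising the rate in small steps until a point appears gives risk zero, at a cost that tends to $p$ as the steps shrink. Guessing without sampling has risk $\min\{p,1-p\}$. If this risk is at most $\Delta$, no samples are needed. Otherwise, mixing the two rules gives
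\[
 \Sseq(\pi,\Delta)\le p\Big(1-\frac{\Delta}{\min\{p,1-p\}}\Big).
\]
For $p\ge1/2$ the right side is $1+\Delta-(1-p)-\Delta/(1-p)\le(1-\sqrt\Delta)^2$. For $p\le1/2$ it is at most $1/2-\Delta\le(1-\sqrt\Delta)^2$.

Conversely, let $N$ be Bernoulli with mean $p=1-\sqrt\Delta\ge1/2$. Given a rule's randomness, let $q$ be its final rate when it finds nothing. Its cost is $pq$, and its risk is at least $\min\{p(1-q),1-p\}\ge(1-p)(1-q)$. Risk at most $\Delta$ forces $\E q\ge1-\sqrt\Delta$, so the cost is at least $(1-\sqrt\Delta)^2$. \qed

\end{document}
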